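# The four-thirds law: the optimal kernel and the minimax rate of ABC under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) weights simulated data by a kernel of their distance to the observations. We determine how fast the resulting pseudo-posterior can concentrate around the best fitting parameter when the model is wrong, and which kernel achieves this. For sample size $n$, dimension $d$ and misspecification level $\varepsilon$, the minimax rate is $\sqrt{d/n}+(d\varepsilon/n)^{1/3}$. It is attained for all $\varepsilon$ simultaneously by the kernel $\exp(-|u|^{4/3})$, with a window that does not depend on the data. The upper bound is a finite sample oracle inequality. The lower bound covers every weight function and every strictly convex norm. The exponent $4/3$ is necessary for any fixed kernel that adapts to $\varepsilon$. In a second part we describe the possible limits of ABC in a fixed regular model, and give a stable unbiased estimator of the new ABC likelihood.

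## 1 Introduction

ABC is used when a model $(\pi_\theta)_{\theta\in\Theta}$ can be simulated but its likelihood cannot be evaluated. Given observations $Y^n$, a prior $\pi$, a summary statistic $S$ and a kernel $K$, it targets

$$
\varrho_K(d\theta)\propto \pi(d\theta)\int K\big(\|S(X^n)-S(Y^n)\|\big)\,\pi_\theta(dX^n). \tag{1}
$$

For a correct regular model, the usual kernels give the rate $n^{-1/2}$ once the window is small enough (Frazier et al., 2018; Li and Fearnhead, 2018). Minimax rates have also been obtained for correct nonparametric models (Nguyen, 2026).

Suppose instead that the expected summary of the data lies at distance $\varepsilon>0$ from those of the model. The target is then the parameter $\theta^\star$ that comes closest. Ridgway (2017) proved oracle inequalities in this setting for the exponential kernel. He observed that the window should not shrink too fast, and left open the optimality of the rates and the role of the distance.

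The remainder in his bound on the distance is at least of order $n^{-1/2}$, as it is in the later bounds of Legramanti et al. (2025). The distance is locally quadratic in $\theta$, so such bounds give $n^{-1/4}$ in parameter space. Frazier et al. (2020, Theorem 2) showed that $n^{-1/4}$ is the exact scale for the uniform kernel with tolerance $\varepsilon+O(n^{-1/2})$. They also showed that a much smaller tolerance can be inconsistent. These results do not say what the best kernel and distance can achieve, or whether it can be achieved without knowing $\varepsilon$.

We answer both questions. The kernel

$$
K_\star(t)=\exp\big(-d^{1/3}n^{2/3}\,t^{4/3}\big) \tag{2}
$$

gives the rate $\sqrt{d/n}+(d\varepsilon/n)^{1/3}$ for every $\varepsilon\ge0$ (Theorem 1). No weight function and no strictly convex norm does better in the worst case (Theorem 2). Every fixed kernel with this adaptivity has the same exponent (Theorem 3). In a generic regular model, the cube root persists for kernels tuned to that very model (Theorem 4).

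The exponent has a short heuristic explanation. A kernel acts near distance $\varepsilon$ like an exponential kernel with inverse temperature $\lambda=-(\log K)'(\varepsilon)$. The pseudo-posterior then has spread $\sqrt{d\varepsilon/\lambda}$. It is also displaced by about $\lambda/n$, because the kernel rewards parameters at which the simulated distance is more variable. The two errors balance when $\lambda\asymp(d\varepsilon)^{1/3}n^{2/3}$. Imposing this at every $\varepsilon$ and integrating gives (2).

The reward for variability was noted by Järvenpää et al. (2025) for Gaussian discrepancies. Frazier et al. (2024) study the related bias of Gibbs posteriors with simulated losses, as a function of the simulation size. Here the simulated samples have size $n$, as in standard ABC, and we optimize over the whole weight function.

Section 2 gives the framework and Section 3 the finite sample results. Section 4 treats empirical averages and regular models, and Section 5 deals with computation. Section 6 contains the proofs.

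#### Notation

We write $\nu f$ for $\int f\,d\nu$, and $\vee$ for the maximum. The constants $c,C>0$ may change from line to line and have not been optimized. The relation $a\asymp b$ means $c\le a/b\le C$.

## 2 Set up and definitions

The statistic $S$ takes values in a separable Hilbert space. This covers Euclidean and Mahalanobis distances between summaries, and the maximum mean discrepancy. The data have law $\mathbb P$, and we put

$$
s=S(Y^n),\qquad s_0=\mathbb PS,\qquad b(\theta)=\pi_\theta S .
$$

The parameter space is any measurable space, and the prior may be $\sigma$-finite.

**Definition 1.** A kernel is a nonincreasing left-continuous function $K:[0,\infty)\to[0,1]$ with $K(0)=1$. Its ABC likelihood is $L_K(\theta)=\pi_\theta K(\|S-s\|)$, and the normalizing constant in (1) is $Z_K=\pi L_K$. For the kernel (2) we write $L_\star$ and $\varrho_\star$.

**Definition 2.** An oracle parameter $\theta^\star$ is a minimizer of $\|b(\theta)-s_0\|$, which we assume to exist. The minimum $\varepsilon$ is the misspecification level. The excess risk is

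$$
\Delta(\theta)^2=\|b(\theta)-s_0\|^2-\varepsilon^2 .
$$

We fix a number $d\ge1$, which plays the role of a dimension, and set

$$
\omega=\sqrt{d/n},\qquad r_n=r_n(\varepsilon)=\{\omega^2(\omega+\varepsilon)\}^{1/3}\asymp\sqrt{d/n}+(d\varepsilon/n)^{1/3}.
$$

With this notation $K_\star(t)=\exp\{-d(t/\omega)^{4/3}\}$.

### 2.1 Assumptions and discussion

Let $\psi_\theta(w)=\log\pi_\theta e^{\langle w,S-b(\theta)\rangle}$, and let $B\ge1$ be a constant.

**(A1)** For all $\theta$ and $w$, $\psi_\theta(w)$ is finite. Under the law proportional to $e^{\langle w,S\rangle}\pi_\theta$, the covariance of $S$ has operator norm at most $1/n$ and trace at most $d/n$.

This holds for Gaussian summaries with such a covariance, and for averages of independent features of norm at most one. It concerns the simulator only. Other bounds are reduced to these by rescaling $S$.

**(A2)** For all $\theta$, $\|b(\theta)-b(\theta^\star)\|\le B\Delta(\theta)$.

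This is a Bernstein condition. It holds with $B=1$ if $b(\Theta)$ is convex or if $\varepsilon=0$.

**(A3)** For all $\theta$ and all $\|w\|\le2nr_n$,

$$
|\psi_\theta(w)-\psi_{\theta^\star}(w)|\le B\,\frac{\Delta(\theta)\vee r_n}{\omega+\varepsilon}\,\frac{\|w\|^2}{n}.
$$

This asks that the simulation noise be Lipschitz in the parameter. It is trivial for location models. It follows from (A1) when $\varepsilon\le\omega$, since $0\le\psi_\theta(w)\le\|w\|^2/(2n)$.

**(A4)** We have $0<\pi(\Delta\le r_n)<\infty$, and $\pi(\Delta\le jr_n)\le j^{Bd}\,\pi(\Delta\le r_n)$ for all integers $j\ge2$.

This is a prior mass condition in the style of Ghosal et al. (2000). For a probability prior it holds with $B=2$ as soon as $\pi(\Delta\le\omega)\ge e^{-n\omega^2}$. Nonparametric priors are therefore allowed, with $d=n\omega^2$.

## 3 Theoretical bounds

### 3.1 An adaptive oracle inequality

**Theorem 1.** Assume (A1)–(A4). There is a constant $C$, depending only on $B$, such that the following holds for all $n$, $d$ and $\varepsilon$. If $t\ge1$ and $\|s-s_0\|\le tr_n$, then

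$$
\varrho_\star(\Delta>ur_n)\le\exp(-d\,u^{4/3}/32)\qquad\text{for all }u\ge Ct .
$$

Consequently, for every data set,

$$
\varrho_\star\|b(\theta)-s_0\|^2\le\inf_{\theta\in\Theta}\|b(\theta)-s_0\|^2+C\Big\{\frac dn+\Big(\frac{d\varepsilon}{n}\Big)^{2/3}+\|s-s_0\|^2\Big\}. \tag{3}
$$

*Proof.* See Section 6.2. ∎

The data enter only through $\|s-s_0\|$, so they may be dependent or heavy tailed.

Fix $d$ and $\varepsilon>0$, and suppose that $\|s-s_0\|$ is of order $n^{-1/2}$. Then (3) bounds the unsquared distance by $\varepsilon+O(n^{-2/3})$, where the earlier remainders were at least of order $n^{-1/2}$. Suppose also that $\|\theta-\theta^\star\|\le C\|b(\theta)-b(\theta^\star)\|$, as in Ridgway (2017). Then (A2) gives contraction around $\theta^\star$ at rate $r_n$, with no additive multiple of $\varepsilon$.

### 3.2 No weight and no distance does better

The lower bound uses Gaussian location models in $\mathbb R^{d+1}$, with $d$ an integer. Take a point $z$, a unit vector $\nu$, and $a\in\nu^\perp$ with $\|a\|\le1$. Let $P_\nu$ be the orthogonal projection onto $\nu^\perp$. In the model $\mathcal M(z,\nu,a)$, the parameter space is the hyperplane $z+\nu^\perp$, the prior is flat, and $S$ is the mean of $n$ independent draws from

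$$
\mathcal N\Big(\theta,\ \tfrac13\{P_\nu+(\nu+a)(\nu+a)^{T}\}\Big).
$$

This covariance has norm at most $1$ and trace at most $d$. All these models therefore satisfy (A1)–(A4) with $B=1$. The data follow any fixed law with $s_0=0$.

We now replace the kernel in (1) by an arbitrary measurable weight $W(S(X^n),Y^n)\ge0$, and call the result $\varrho_W$. The weight may depend on $n$, $d$, $\varepsilon$ and $\mathbb P$. If it cannot be normalized, we give every set mass zero. We also allow the oracle to be defined by another norm $N$, and write $\theta^\star_N$ for the minimizer of $N(b(\theta)-s_0)$.

**Theorem 2.** Let $n,d\ge1$, $\varepsilon\ge0$, $\alpha\in(0,1)$ and $c=\alpha^{5/2}/3000$. For every strictly convex norm $N$ and every weight $W$, there is a model $\mathcal M(z,\nu,a)$ with Euclidean misspecification level in $[\varepsilon,2\varepsilon]$ such that

$$
\mathbb P\,\varrho_W\big(\|\theta-\theta^\star_N\|\le c\,r_n(\varepsilon)\big)\le\alpha .
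$$

If $N$ is the $\ell_p$ norm with $2\le p<\infty$, then $r_n(\varepsilon)$ can be replaced by $\{\omega^2(\omega+\varepsilon)^{p-1}\}^{1/(p+1)}$.

*Proof.* See Section 6.3. ∎

The Euclidean distance is thus an optimal choice. The $\ell_p$ distances with $p>2$ are strictly worse, since at fixed $d$ and $\varepsilon>0$ they cannot guarantee more than $n^{-1/(p+1)}$.

Combining (3) with Theorem 2 for $\alpha=1/2$ gives the minimax rate.

**Corollary 1.** Consider all problems with summaries in $\mathbb R^{d+1}$ and misspecification level at most $\varepsilon$ that satisfy (A1)–(A4) and $\mathbb P\|s-s_0\|^2\le d/n$. Count the loss as infinite when $\varrho_W$ cannot be normalized. Over this class,

$$
\inf_W\ \sup\ \mathbb P\,\varrho_W(\Delta^2)\asymp\frac dn+\Big(\frac{d\varepsilon}{n}\Big)^{2/3},
$$

with constants depending only on $B$. The kernel $K_\star$ attains this order for every $\varepsilon$.

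### 3.3 The exponent is necessary

Take $d=1$ and the models $\mathcal M(\varepsilon e_1,e_1,e_2)$, where $e_1,e_2$ is the canonical basis of $\mathbb R^2$. Let $K$ be a kernel that may depend on $n$, but not on $\varepsilon$ or the data.

**Theorem 3.** For every $B\ge1$ there are $c,C>0$ with the following property. Let $t\ge C/\sqrt n$. Suppose that for each $\varepsilon\in[t,3t]$ there is at least one observed value $s$, with $\|s\|\le Br_n(\varepsilon)$, for which

$$
\varrho_K\big(\|\theta-\theta^\star\|\le Br_n(\varepsilon)\big)\ge0.9 .
$$

Then

$$
c\,(\sqrt n\,t)^{4/3}\le\log\frac{K(t)}{K(2t)}\le C\,(\sqrt n\,t)^{4/3}.
$$

*Proof.* See Section 6.4. ∎

Adaptation over $0\le\varepsilon\le1$ therefore determines both the exponent and the order of the window. No deterministic sequence of windows makes the uniform, Gaussian or exponential kernel adaptive.

## 4 Examples and limit distributions

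### 4.1 Empirical averages

Let $S(X^n)=n^{-1}\sum_iH(X_i)$ with $\|H\|\le1$. Suppose that the simulated observations are i.i.d. and that $1\le d\le n$. Tilting preserves independence, so (A1) holds whatever the number of statistics.

Assumption (A3) holds, with $B\le1\vee C\Gamma$, if the laws of $H$ under $\theta$ and $\theta^\star$ are within $1$-Wasserstein distance $\Gamma\Delta(\theta)$. To see this, put $v=w/n$ and $\gamma(x)=e^x-x\ge1$. Then

$$
\psi_\theta(w)=n\log\pi_\theta\gamma(\langle v,H-b(\theta)\rangle).
$$

We have $\omega+\varepsilon\le3$ and $\|v\|\le3$, and $|\gamma'|\le C\|v\|$ on the relevant range. Coupling the two laws gives $|\psi_\theta(w)-\psi_{\theta^\star}(w)|\le Cn\|v\|^2\Gamma\Delta(\theta)$.

### 4.2 Regular models

In Theorem 2 the weight is chosen before the model. In practice the tolerance is often tuned on simulations. We now fix one model and allow the kernel to depend on it in any way.

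Let $V(\theta)$ be the variance under $\pi_\theta$ of $\langle u_\theta,H\rangle$, where $u_\theta=(s_0-b(\theta))/\|s_0-b(\theta)\|$. Thus $V(\theta)/n$ is the asymptotic variance of the simulated distance.

**(A5)** The setting is that of Section 4.1, with i.i.d. data. The feature $H$, the laws of one observation and the prior do not depend on $n$. Moreover:

- $\Theta\subset\mathbb R^k$ is compact, $b$ is continuous, $\varepsilon>0$, and $\theta^\star$ is unique and interior.
- $\pi$ is a probability with a density that is continuous and positive at $\theta^\star$.
- The tilted mean $m(\theta,v)=\pi_\theta(He^{\langle v,H\rangle})/\pi_\theta e^{\langle v,H\rangle}$ is $C^2$ near $(\theta^\star,0)$.
- The Hessian $A$ of $\|b(\theta)-s_0\|$ at $\theta^\star$ is positive definite.
- $\sigma^2=V(\theta^\star)>0$ and $\nabla V(\theta^\star)\ne0$.

The condition on $\nabla V$ is generic. With $u=u_{\theta^\star}$ and $\Sigma_\theta$ the covariance of $H$,

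$$
\nabla V(\theta^\star)=\nabla_\theta\langle u,\Sigma_\theta u\rangle\big|_{\theta^\star}-\frac2\varepsilon\,\dot b(\theta^\star)^T\Sigma_{\theta^\star}u .
$$

If $\dot b^T\Sigma u\neq0$, this vanishes for at most one $\varepsilon$ in the direction $u$.

The summaries may be discrete. For example, fit the Hardy–Weinberg model $b(\theta)=((1-\theta)^2,2\theta(1-\theta),\theta^2)$ to true genotype frequencies $(4,3,2)/9$. With $x=\theta-1/3$ one finds $\Delta^2=2x^2(1-2x+3x^2)$, $\sigma^2=2/9$ and $V'(1/3)=10/3$. So (A5) holds for the uniform prior.

Let $\bar\varrho_K$ be the law of $h=n^{1/3}(\theta-\theta^\star)$ under $\varrho_K$. For $\tau>0$ define

$$
\mathcal N_\tau=\mathcal N\big(\tau v_\star,(\tau A)^{-1}\big),\qquad v_\star=\tfrac12A^{-1}\nabla V(\theta^\star).
$$

**Theorem 4.** Under (A5) there is $c_0>0$ such that the following hold almost surely.

(i) For every $M<\infty$,

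$$
\sup_{K:\,Z_K\ge e^{-c_0n}}\ \inf_{\xi}\ \sup_{E\subset\{\|h\|\le M\}}\Big|\bar\varrho_K(E)-\int\mathcal N_\tau(E)\,\xi(d\tau)\Big|\longrightarrow0,
$$

where $\xi$ ranges over measures on $(0,\infty)$ of mass at most one.

(ii) For the uniform kernel with tolerance $\varepsilon-\tau\sigma^2n^{-1/3}$, $\bar\varrho_K$ converges to $\mathcal N_\tau$ in total variation. For $K_\star$ with any fixed $d$, the same holds with $\tau=\frac43(d\varepsilon)^{1/3}$.

*Proof.* See Section 6.5. ∎

The number $Z_K$ is the acceptance probability of rejection sampling, so (i) excludes only kernels for which that probability is exponentially small in $n$. Part (ii) covers tolerances below the range of the limit theorem of Frazier et al. (2020).

Since $v_\star\neq0$, the densities of the $\mathcal N_\tau$ are bounded on the unit ball, uniformly in $\tau$. Hence, for $\delta\le1$,

$$
\limsup_n\ \sup_{K:\,Z_K\ge e^{-c_0n}}\varrho_K\big(\|\theta-\theta^\star\|\le\delta n^{-1/3}\big)\le C\delta^k .
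$$

For all these kernels, a credible set of fixed level that contains $\theta^\star$ has diameter at least of order $n^{-1/3}$. Calibrating the tolerance cannot produce valid credible sets of size $n^{-1/2}$.

## 5 Monte Carlo algorithm

Under misspecification, $K_\star$ gives most of its weight to simulated samples that are moderate deviations of the model. Plain simulation rarely produces them. In the setting of Section 4.1 they can be produced directly. We combine exponential tilting (Siegmund, 1976) with selection of one observation at a time, a randomized form of the product estimators of Kuntz et al. (2022).

**Algorithm 1.** The inputs are $\theta$ and an integer $M$.

1. Simulate a pilot sample $X^n$ and set $y=S(X^n)-s$. Put $v=\frac43(d/n)^{1/3}\|y\|^{-2/3}y$, with $v=0$ if $y=0$.
2. For each $i\le n$, simulate $M$ new observations $X_{i1},\dots,X_{iM}$. Put $a_{ij}=e^{-\langle v,H(X_{ij})\rangle}$ and $\bar a_i=M^{-1}\sum_ja_{ij}$.
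3. Independently for each $i$, draw $J_i=j$ with probability proportional to $a_{ij}$. Let $\tilde X^n=(X_{iJ_i})_{i\le n}$.
4. Return $\hat L=K_\star(\|S(\tilde X^n)-s\|)\prod_i(\bar a_i/a_{iJ_i})$.

**Proposition 1.** The estimator $\hat L$ is unbiased for $L_\star(\theta)$. If $M\ge(n/d)^{1/3}$, then $\mathbb E\hat L^2\le e^{Cd}L_\star(\theta)^2$ for all $\theta$ and all data sets, with an absolute constant $C$.

*Proof.* See Section 6.6. ∎

For fixed $d$, about $n^{1/3}$ simulated samples thus give a relative variance bounded uniformly in $n$, $\theta$ and $\varepsilon$. The estimator can be used in any pseudo-marginal sampler (Andrieu and Roberts, 2009).

## 6 Proofs and supporting results

### 6.1 Preliminary results

Let $f(x)=\|x\|^{4/3}$, with gradient $g(x)=\frac43\|x\|^{-2/3}x$. Its linearization error is

$$
\beta(x,z)=f(x+z)-f(x)-\langle g(x),z\rangle\ge0 .
$$

We measure summaries in units of $\omega$, and put

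$$
x_\theta=\frac{b(\theta)-s}{\omega},\qquad D=\frac{S-b(\theta)}{\omega},\qquad \chi_\theta(v)=\frac1d\log\pi_\theta e^{-d\langle v,D\rangle}.
$$

Then $L_\star(\theta)=\pi_\theta e^{-df(x_\theta+D)}$.

Let $\tilde\pi_v$ be the law proportional to $e^{-d\langle v,D\rangle}\pi_\theta$. By (A1), the covariance of $D$ under $\tilde\pi_v$ has norm at most $1/d$ and trace at most $1$. Integrating the derivative of the tilted mean from $0$ to $v$ gives $\|\tilde\pi_vD\|\le\|v\|$. Therefore

$$
\tilde\pi_v\|D\|^2\le1+\|v\|^2,\qquad|\chi_\theta(v)-\chi_\theta(v')|\le(\|v\|\vee\|v'\|)\,\|v-v'\|. \tag{4}
$$

**Lemma 1.** For all $x,y,z$,

$$
\beta(x,z)\le\min\Big\{\tfrac43\|z\|^2\|x\|^{-2/3},\ 4\|z\|^{4/3}\Big\}, \tag{5}
$$

$$
|\chi_\theta(g(x))-\chi_\theta(g(y))|\le\frac{32}{9}\,\frac{\|x-y\|}{(\|x\|\vee\|y\|)^{1/3}}\le5\|x-y\|^{2/3}. \tag{6}
$$

*Proof.* For $\|x\|\ge\|y\|>0$ we have

$$
\|y\|\big(\|y\|^{-2/3}-\|x\|^{-2/3}\big)\le\|x\|^{-2/3}(\|x\|-\|y\|).
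$$

The triangle inequality then gives $\|g(x)-g(y)\|\le\frac83\|x-y\|(\|x\|\vee\|y\|)^{-2/3}$. Insert this in

$$
\beta(x,z)=\int_0^1\langle g(x+tz)-g(x),z\rangle\,dt .
$$

Bounding $\|x\|\vee\|x+tz\|$ below by $\|x\|$, or by $t\|z\|/2$, gives (5). The same bound on $g$, together with (4) and $\|x\|\vee\|y\|\ge\|x-y\|/2$, gives (6). ∎

The next lemma shows that $K_\star$ can be linearized with an error that does not grow with the distance from the model to the data.

**Lemma 2.** Let $G(\theta)=f(x_\theta)-\chi_\theta(g(x_\theta))$. Under (A1), for all $\theta$ and $s$,

$$
e^{-8d}e^{-dG(\theta)}\le L_\star(\theta)\le e^{-dG(\theta)} .
$$

*Proof.* Write $x=x_\theta$ and $\tilde\pi=\tilde\pi_{g(x)}$. We have the identity

$$
L_\star(\theta)=e^{-dG(\theta)}\,\tilde\pi e^{-d\beta(x,D)} .
$$

The upper bound follows from $\beta\ge0$. By (4), $\tilde\pi\|D\|^2\le1+\frac{16}9\|x\|^{2/3}$. If $\|x\|\ge1$, the first bound in (5) gives $\tilde\pi\beta\le\frac43\cdot\frac{25}9<8$. If $\|x\|<1$, the second gives $\tilde\pi\beta\le4(25/9)^{2/3}<8$. Jensen's inequality yields the lower bound. ∎

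### 6.2 Proof of Theorem 1

Put $\bar\varepsilon=\varepsilon/\omega$ and $r=r_n/\omega$, so that $r^3=1+\bar\varepsilon$. Take $\theta$ with $\Delta(\theta)=ur_n$ and $u\ge6Bt$. Take $\theta'$ with $\Delta(\theta')\le r_n$. We bound $G(\theta)-G(\theta')$ from below.

*The distance term.* Let $a=\|x_{\theta^\star}\|^2$ and $q(\theta)=\|x_\theta\|^2-a$. Then

$$
\omega^2q(\theta)=\Delta(\theta)^2-2\langle b(\theta)-b(\theta^\star),s-s_0\rangle .
$$

With $Q=u^2r^2/2$, assumption (A2) gives $q(\theta)\ge Q$ and $q(\theta')\le3Btr^2\le Q/6$.

The function $F(q)=(a+q)^{2/3}-a^{2/3}$ is increasing. For $q>0$ it satisfies

$$
\tfrac23\,q(a+q)^{-1/3}\le F(q)\le q(a+q)^{-1/3}.
$$

In particular $F(Q)\ge4\cdot6^{-1/3}F(Q/6)\ge2F(Q/6)$. Also $\sqrt a\le\bar\varepsilon+tr\le ur^3$, so $a+Q\le\frac32u^2r^6$. Hence

$$
f(x_\theta)-f(x_{\theta'})\ge\tfrac12F(Q)\ge\tfrac13Q(a+Q)^{-1/3}\ge u^{4/3}/8. \tag{7}
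$$

*The noise term.* Let $x_0=(b(\theta^\star)-s_0)/\omega$. Then $\|x_0\|=\bar\varepsilon$ and $\|x_\theta-x_0\|\le(Bu+t)r$. If $\bar\varepsilon\ge1$, use the first bound in (6) and $\bar\varepsilon\ge r^3/2$. Otherwise use the second bound and $r^3\le2$. In both cases

$$
|\chi_\theta(g(x_\theta))-\chi_\theta(g(x_0))|\le6(Bu+t).
$$

Next apply (A3) at $w=-d\,g(x_0)/\omega$. This vector satisfies $\|w\|\le2nr_n$ and $\|w\|^2/(nd)\le2r^2$, so

$$
|\chi_\theta(g(x_0))-\chi_{\theta^\star}(g(x_0))|\le2Bu .
$$

The same two bounds hold for $\theta'$ with $u$ replaced by $1$. The four errors sum to at most $12Bu$.

*Conclusion.* By (7) and Lemma 2, for $u\ge Ct$ with $C=C(B)$ large enough,

$$
\frac{L_\star(\theta)}{L_\star(\theta')}\le\exp\{-d(u^{4/3}/8-12Bu-8)\}\le e^{-du^{4/3}/16}.
$$

Split $\{\Delta>ur_n\}$ into the shells $u+j<\Delta/r_n\le u+j+1$ and apply (A4). This shows that the normalizing constant is finite and positive, and that

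$$
\varrho_\star(\Delta>ur_n)\le\sum_{j\ge0}(u+j+2)^{Bd}e^{-d(u+j)^{4/3}/16}\le e^{-du^{4/3}/32},
$$

after increasing $C$. For (3), take $t=1\vee(\|s-s_0\|/r_n)$, integrate this tail bound, and use $r_n^2\le d/n+(d\varepsilon/n)^{2/3}$. ∎

### 6.3 Proof of Theorem 2

*A representation of the pseudo-posterior.* In $\mathcal M(z,\nu,a)$ the simulated summary is

$$
x=\theta+\xi+\eta(\nu+a),
$$

where $\xi\sim\mathcal N(0,P_\nu/(3n))$ and $\eta\sim\mathcal N(0,1/(3n))$ are independent. The map $(\theta,\xi,\eta)\mapsto(x,\xi)$ preserves volume, and $\eta=\langle x-z,\nu\rangle$. Under the joint pseudo-posterior, $\xi$ therefore keeps its law and is independent of $x$. The law $\mu$ of $x$ and the parameter satisfy

$$
\mu(dx)\propto W(x,Y^n)\,e^{-3n\langle x-z,\nu\rangle^2/2}\,dx,\qquad\theta-z=P_\nu(x-z)-\eta a-\xi. \tag{8}
$$

Note that $\mu$ does not depend on $a$.

We prove both statements together, taking $p=2$ for a general norm. Put

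$$
r=\{\omega^2(\omega+\varepsilon)^{p-1}\}^{1/(p+1)},\qquad\delta=cr .
$$

*Small misspecification.* Suppose that $r\le1000\alpha^{-3/2}\omega$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. So $\xi$ falls in any given ball of radius $\delta$ with probability at most $(3\delta/\omega)^d\le\alpha$. By (8), any model at level $\varepsilon$ has the required property.

From now on $r>1000\alpha^{-3/2}\omega$. Since $r\le\omega+\varepsilon$, this implies $\varepsilon\ge(\omega+\varepsilon)/2\ge r/2$. Set

$$
R=\frac r{20},\qquad\rho=\frac{\alpha r}{1000},\qquad\kappa=\frac{(2R)^p}{\varepsilon^{p-1}}\le\frac{\omega^2}{50\,r}.
$$

*A family of hyperplanes.* Let $\mathcal C$ be the smallest centred $N$-ball that contains the centred Euclidean ball of radius $\varepsilon$. Their boundaries touch at some point $z_0=\varepsilon\nu_0$. For the $\ell_p$ norm take $\nu_0=e_1$.

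Write the upper boundary of $\mathcal C$ as $y+\zeta(y)\nu_0$, where $y\in\nu_0^\perp$ and $\zeta$ is concave. A hyperplane supporting $\mathcal C$ at $z_0$ also supports the Euclidean ball, so $\zeta\le\varepsilon$. For $\|y\|\le\varepsilon$ we also have

$$
\zeta(y)\ge(\varepsilon^p-\|y\|^p)^{1/p}\ge\varepsilon-\|y\|^p/\varepsilon^{p-1}.
$$

Thus $\varepsilon-\kappa\le\zeta(y)\le\varepsilon$ for $\|y\|\le2R$. Every supergradient of $\zeta$ at a point with $\|y\|\le R$ then has norm at most $\kappa/R$.

Choose a maximal set $y_1,\dots,y_J$ in $\{\|y\|\le R\}$ with mutual distances greater than $8\rho$. Comparing volumes gives $J\ge(R/(8\rho))^d$. Let $z_j=y_j+\zeta(y_j)\nu_0$, and let $\nu_j$ be the outer unit normal at $z_j$ given by a supergradient. Then

$$
\|z_j-z_0\|\le2R,\qquad\|\nu_j-\nu_0\|\le\kappa/R .
$$

The hyperplane $z_j+\nu_j^\perp$ supports $\mathcal C$. Its oracle for $N$ is therefore $z_j$, and its Euclidean distance to the origin lies in $[\varepsilon,2\varepsilon]$.

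*One weight cannot serve all these hyperplanes.* Let $\eta_j(x)=\langle x-z_j,\nu_j\rangle$, and let $\mu_j$ be the corresponding measure in (8). On the ball $U$ of centre $z_0$ and radius $3R$, we have $|\eta_j|+|\eta_0|\le8R$ and

$$
|\eta_j-\eta_0|\le\|x-z_j\|\,\|\nu_j-\nu_0\|+|\langle z_0-z_j,\nu_0\rangle|\le6\kappa .
$$

So $\frac{3n}2|\eta_j^2-\eta_0^2|\le72nR\kappa\le d/10$ on $U$. The balls $U_j$ of centre $z_j$ and radius $4\rho$ are disjoint subsets of $U$, and

$$
\mu_j(U_j)\le e^{d/5}\,\frac{\int_{U_j}We^{-3n\eta_0^2/2}\,dx}{\int_UWe^{-3n\eta_0^2/2}\,dx}.
$$

If the denominator is zero or infinite, every $\mu_j(U_j)$ is zero. In all cases, and for every $Y^n$,

$$
\frac1J\sum_j\mu_j(U_j)\le\frac{2^d}{J}\le\Big(\frac{320\rho}r\Big)^d\le\frac\alpha3 . \tag{9}
$$

*Averaging over models.* Draw $j$ uniformly, and then $a$ uniformly in the unit ball of $\nu_j^\perp$. Since $\delta\le\rho$, (8) shows that the event $\|\theta-z_j\|\le\delta$ is contained in the union of three events.

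- The first is $\|\xi\|>\rho$. Its probability is at most $\omega^2/(3\rho^2)\le\alpha/3$.
- The second is that $|\eta|>\rho$ and $\|\theta-z_j\|\le\delta$. Given $(j,x,\xi)$, this confines $a$ to a ball of radius $\delta/\rho$. Its probability is at most $(\delta/\rho)^d\le\alpha/3$.
- The third is $x\in U_j$. Its probability is at most $\alpha/3$ by (9).

Integrate over $Y^n$. By Fubini's theorem, some pair $(j,a)$ has the required property. ∎

### 6.4 Proof of Theorem 3

Let $\ell=4Br_n(3t)$. Then $n\ell^3/t\asymp1$, with constants depending on $B$. By taking $C$ large we can make $\ell/t$ as small, and $n\ell^2$ as large, as we wish.

Fix $\varepsilon\in[t,3t]$ and the corresponding $s$, and move the origin to $s$. The model becomes the line $\theta_1=\varepsilon'$, where $|\varepsilon'-\varepsilon|\le\ell/4$. With $\eta=x_1-\varepsilon'$, (8) reads

$$
\mu(dx)\propto K(\|x\|)e^{-3n\eta^2/2}dx,\qquad\theta_2=x_2-\eta-\xi .
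$$

By hypothesis, $|\theta_2|\le\ell/2$ with probability at least $0.9$. The joint law is invariant under $(x_2,\xi)\mapsto(-x_2,-\xi)$. Hence $|\eta|$ and $|x_2-\xi|$ are both at most $\ell/2$ with probability at least $0.8$. As $n\ell^2$ is large, the square

$$
E=\{|\eta|\le\ell,\ |x_2|\le\ell\}
$$

has $\mu(E)\ge0.7$. On $E$ we have $\varepsilon'-\ell\le\|x\|\le\varepsilon'+2\ell$. In particular $K(\varepsilon'-\ell)>0$.

*The kernel cannot fall too fast.* The square $E-4\ell e_1$ is disjoint from $E$, so it has smaller mass. On it, $\|x\|\le\varepsilon'-2\ell$ and $|\eta|\le5\ell$. Therefore

$$
K(\varepsilon'-2\ell)\le e^{38n\ell^2}K(\varepsilon'-\ell). \tag{10}
$$

*The kernel cannot fall too slowly.* Let $E_0=\{|\eta|\le\gamma\ell,\ |x_2|\le\ell\}$, with $\gamma\in(0,1)$ to be chosen. Given $\|x\|$, the point $x$ has density proportional to $e^{-3n\eta^2/2}$ on a circle, whatever $K$ is.

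Consider a circle that meets $E_0$, and its arc $\{x_1>0,\ |x_2|\le8\ell\}$. The radius is at least $t/2$, so $\eta$ varies by at most $128\ell^2/t$ on this arc. Thus $3n\eta^2/2$ varies by at most

$$
384\,(n\ell^3/t)(\gamma+128\ell/t).
$$

This is at most $\log2$ if $\gamma=\gamma(B)$ is small and $C$ is large. The part where $|x_2|\le\ell$ has at most one eighth of the length of the arc. It follows that $\mu(E_0)\le1/4\le\mu(E\setminus E_0)$.

Bound $\mu(E_0)$ below by restricting to $|\eta|\le\gamma\ell/2$, and bound $\mu(E\setminus E_0)$ above using $|\eta|\ge\gamma\ell$. This gives

$$
K(\varepsilon'+2\ell)\le\frac2\gamma e^{-9\gamma^2n\ell^2/8}K(\varepsilon'-\ell)\le e^{-\gamma^2n\ell^2}K(\varepsilon'-\ell). \tag{11}
$$

*Summation.* Every point of $[t,3t]$ is within $\ell/4$ of some $\varepsilon'$ satisfying (10) and (11). So $[t,2t]$ is covered by $O(t/\ell)$ intervals $[\varepsilon'-2\ell,\varepsilon'-\ell]$. It also contains at least $ct/\ell$ disjoint intervals $[\varepsilon'-\ell,\varepsilon'+2\ell]$. Since $K$ is monotone,

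$$
\log\{K(t)/K(2t)\}\asymp n\ell t\asymp(\sqrt n\,t)^{4/3}. \qquad∎
$$

### 6.5 Proof of Theorem 4

Let $\rho_s(\theta)=\|b(\theta)-s\|$, and define $V_s$ like $V$ with $s$ in place of $s_0$. Let $\Psi(y)=e^{y^2/2}\{1-\Phi(y)\}$, where $\Phi$ is the standard normal distribution function. The function $\Psi$ is positive and decreasing, $\Psi(0)=1/2$, and $\Psi(y)\sim1/(y\sqrt{2\pi})$ at infinity.

We first need an estimate of the type of Bahadur and Ranga Rao (1960), obtained by tilting to a dominating point as in Ney (1983). We prove it because we need it uniformly and in a Hilbert space.

**Lemma 3.** There are a constant $\kappa$ and a function $I$ such that, as $(\theta,s,t,n)\to(\theta^\star,s_0,0,\infty)$ with $t\ge0$,

$$
\pi_\theta\big(\|S-s\|\le\rho_s(\theta)-t\big)=(1+o(1))\,\Psi(\sqrt n\,t/\sigma)\,e^{-nI(\theta,s,t)},
$$

$$
I(\theta,s,t)=\frac{t^2}{2V_s(\theta)}+(\kappa+o(1))t^3,\qquad\partial_tI=(1+o(1))\frac t{\sigma^2}.
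$$

*Proof.* Consider the equation

$$
\nu=\frac{s-m(\theta,\lambda\nu)}{\|s-m(\theta,\lambda\nu)\|}.
$$

At $\lambda=0$ the right side does not depend on $\nu$. The implicit function theorem gives a local $C^2$ solution $\nu(\theta,s,\lambda)$. Write $m=m(\theta,\lambda\nu)$, $R=\|s-m\|$ and $t=\rho_s(\theta)-R$.

At fixed $(\theta,s)$ we have $dt=\langle\nu,dm\rangle$. At $\lambda=0$ we have $t=0$ and $\partial_\lambda t=V_s(\theta)>0$. Hence $\lambda$ is a $C^2$ function of $(\theta,s,t)$. Put

$$
I=\lambda\langle\nu,m\rangle-\log\pi_\theta e^{\lambda\langle\nu,H\rangle}.
$$

Then $dI=\lambda\langle\nu,dm\rangle=\lambda\,dt$. Taylor's formula for $\lambda$ gives both expansions.

Now tilt each observation by $e^{\lambda\langle\nu,H\rangle}$, and call the resulting law $\tilde\pi$. Let $T=S-m$ and $U=n\langle\nu,T\rangle$. Since $s=m+R\nu$, the probability in the lemma equals

$$
e^{-nI}\,\tilde\pi\big[e^{-\lambda U}\mathbf 1\{U\ge n\|T\|^2/(2R)\}\big].
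$$

Under $\tilde\pi$, $U$ is a sum of $n$ bounded centred i.i.d. variables with variance $\tilde\sigma^2\to\sigma^2$. The function $u\mapsto e^{-\lambda u}\mathbf 1\{u\ge0\}$ has total variation at most $2$. The Berry–Esseen theorem therefore gives

$$
\tilde\pi\big[e^{-\lambda U}\mathbf 1\{U\ge0\}\big]=\Psi(\sqrt n\,\lambda\tilde\sigma)+O(n^{-1/2}).
$$

To compare the two expectations, write $T=T_1+T_2$, the contributions of the two halves of the sample. The difference is at most

$$
\sum_{i=1,2}\tilde\pi\big(0\le U\le2n\|T_i\|^2/R\big).
$$

Condition on half $i$ and apply the Berry–Esseen theorem to the other half. Each term is at most $Cn^{-1/2}(1+n\,\tilde\pi\|T_i\|^2)=O(n^{-1/2})$.

Relative to $\Psi(\sqrt n\lambda\tilde\sigma)$, these errors are $O(n^{-1/2}+t)$. Finally $\lambda\tilde\sigma=(1+o(1))t/\sigma$, which completes the proof. ∎

*Reductions.* For an average of $n$ independent vectors of norm at most one, the bounded difference inequality (Boucheron et al., 2013, Theorem 6.2) gives

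$$
\Pr\big(\|S-\mathbb ES\|>n^{-1/2}+y\big)\le e^{-ny^2/2}. \tag{12}
$$

Hence $\|s-s_0\|=o(n^{-1/3})$ almost surely. We fix such a data sequence.

For large $n$, $\rho_s$ has a unique minimizer $\hat\theta=\theta^\star+o(n^{-1/3})$, with minimum $\hat\varepsilon=\varepsilon+o(n^{-1/3})$. We may therefore centre $h$ at $\hat\theta$. The function $a(\theta)=\rho_s(\theta)-\hat\varepsilon$ is at least $c\|\theta-\hat\theta\|^2$ on $\Theta$. Put $\hat V=V_s(\hat\theta)$.

Write $L_R$, $Z_R$ and $\bar\varrho_R$ for the uniform kernel with tolerance $R$. Put $t=\hat\varepsilon-R$ and $t_\theta=t+a(\theta)$. Hoeffding's inequality in the direction $s-b(\theta)$ gives

$$
L_R(\theta)\le\exp\{-n(t_\theta^+)^2/2\}. \tag{13}
$$

For $t>0$ and $\theta=\hat\theta+tz$, Lemma 3 gives

$$
I(\theta,s,t_\theta)=\frac{t^2}{2\hat V}+t^3\{\kappa+Q(z)+o(1)\},\qquad Q(z)=\frac{z^TAz}{2\sigma^2}-\frac{\nabla V(\theta^\star)^Tz}{2\sigma^4}. \tag{14}
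$$

This holds uniformly for bounded $z$, as $t\to0$ and $n\to\infty$. The minimum of $Q$ is at $z_\star=v_\star/\sigma^2$, and $Q(z_\star)<0=Q(0)$.

Fix a small $\eta>0$. Consider tolerances $R\ge\varepsilon-\eta$ along which $n^{1/3}t/\sigma^2\to\tau\in[-\infty,\infty]$.

*Case $0<\tau<\infty$.* By (14), for each fixed $h$,

$$
L_R(\theta)/L_R(\hat\theta)\to\exp\{-\tau h^TAh/2+\tau^2\nabla V(\theta^\star)^Th/2\}.
$$

On a small fixed neighbourhood of $\theta^\star$, Lemma 3 also gives

$$
I(\theta,s,t_\theta)-I(\hat\theta,s,t)\ge c\,t\,a(\theta)-Ct^2\|\theta-\hat\theta\|-Ct^3 .
$$

There the likelihood ratio is at most $C\exp(C\|h\|-c\|h\|^2)$. Outside that neighbourhood, (13) gives $L_R\le e^{-cn}$, whereas $L_R(\hat\theta)\ge e^{-Cn^{1/3}}$. By dominated convergence, $\bar\varrho_R\to\mathcal N_\tau$ in total variation, and

$$
n^{-1/3}\log Z_R\to-\tau^2\sigma^2/2. \tag{15}
$$

*Case $\tau=\infty$.* If $\|h\|\le M$, then $z\to0$ uniformly. For $\eta$ small enough, (14) gives

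$$
L_R(\theta+tz_\star)/L_R(\theta)\ge c\exp\{nt^3|Q(z_\star)|/3\}\to\infty .
$$

The prior densities at the two points are comparable. So $\bar\varrho_R(\|h\|\le M)\to0$.

*Case $\tau\le0$.* Fix $M'>M$. For $\|h\|\le M'$ we have $t_\theta^+=t^++O(n^{-2/3})$ and $t^+=o(n^{-1/3})$. Thus

$$
nI(\theta,s,t_\theta^+)=n(t^+)^2/(2\hat V)+o(1),\qquad\sqrt n\,t_\theta^+=\sqrt n\,t^++o(1).
$$

Where $t_\theta<0$, monotonicity in $R$ and Lemma 3 give $1/3\le L_R(\theta)\le1$. It follows that, for large $n$, $L_R$ varies by at most an absolute factor over $\|h\|\le M'$. Hence $\limsup\bar\varrho_R(\|h\|\le M)\le C(M/M')^k$. As $M'$ is arbitrary, this mass tends to zero.

*Proof of (i).* Put $\tau(R)=n^{1/3}(\hat\varepsilon-R)/\sigma^2$, and set $\mathcal N_\tau=0$ for $\tau\le0$. The mass that $\mathcal N_\tau$ gives to a bounded set tends to zero as $\tau\to0$ or $\tau\to\infty$. The three cases and a subsequence argument therefore show that

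$$
\sup_{R\ge\varepsilon-\eta}\ \sup_{E\subset\{\|h\|\le M\}}|\bar\varrho_R(E)-\mathcal N_{\tau(R)}(E)|\to0 .
$$

All distances lie in $[0,2]$. On that interval, any kernel can be written $K(x)=\mu([x,2])$ for a probability $\mu$. Then $\bar\varrho_K$ is the mixture of the $\bar\varrho_R$ with weights $Z_R\,\mu(dR)/Z_K$.

By (13), the tolerances $R<\varepsilon-\eta$ have total weight at most $e^{-n\eta^2/4}/Z_K$. Take $c_0=\eta^2/8$. Let $\xi$ be the image of the remaining weights under $R\mapsto\tau(R)$, restricted to $(0,\infty)$. This proves (i).

*Proof of (ii).* The uniform kernel is covered by the first case. For $K_\star$, let $\tau=\frac43(d\varepsilon)^{1/3}$. The mixing weights are proportional to the density $\frac43d^{1/3}n^{2/3}R^{1/3}K_\star(R)Z_R$, together with an atom $K_\star(2)$ at $2$. Put $R=\hat\varepsilon-yn^{-1/3}$ and

$$
\phi_n(y)=n^{-1/3}\log\{K_\star(R)Z_R/K_\star(\hat\varepsilon)\}.
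$$

By convexity and (13), $\phi_n(y)\le\frac43(d\hat\varepsilon)^{1/3}y-(y^+)^2/2$ everywhere. By (15), $\phi_n(y)\to\tau y-y^2/(2\sigma^2)$ locally uniformly on $(0,\infty)$. This limit has a unique, positive maximum at $y=\tau\sigma^2$.

The remaining factors are polynomial in $n$, so the weights concentrate at this value of $y$. The first case then gives the limit $\mathcal N_\tau$. ∎

### 6.6 Proof of Proposition 1

Given the pilot and all the $X_{ij}$, the mean of $\hat L$ is the average of the kernel over the $M^n$ possible selections. Each fixed selection has law $\pi_\theta$, so $\hat L$ is unbiased.

We use the notation of Section 6.1. Let $x=x_\theta$, let $D$ be the scaled deviation of the pilot, and put $\hat x=x+D$. Then $nv=d\,g(\hat x)/\omega$. Bounding $f$ below by its tangent at $\hat x$ cancels the factors $a_{iJ_i}$ and gives

$$
\hat L\le\exp\big[-d\{f(x)-\beta(\hat x,-D)-\chi_\theta(g(\hat x))\}\big]\prod_i\frac{\bar a_i}{\mathbb E(\bar a_i\mid v)} .
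$$

By Lemmas 1 and 2, the exponential factor is at most

$$
L_\star(\theta)\exp\{d(8+4\|D\|^{4/3}+5\|D\|^{2/3})\}.
$$

The cumulant generating function of $H$ has Hessian bounded by the identity. So, given $v$, we have $\mathbb Ea_{ij}^2/(\mathbb Ea_{ij})^2\le e^{\|v\|^2}$. Also $\|v\|^2\le3(d/n)^{2/3}\le3$. The conditional second moment of the product is therefore at most

$$
\{1+20(d/n)^{2/3}/M\}^n\le e^{20d}.
$$

Finally, (12) gives $\Pr(\|D\|>1+y)\le e^{-dy^2/2}$. Since $4/3<2$, this implies $\mathbb E\exp\{d(8\|D\|^{4/3}+10\|D\|^{2/3})\}\le e^{Cd}$. Multiplying the bounds gives the result. ∎

## 7 Summary

Under misspecification the shape of the ABC kernel affects the rate of concentration. The best worst-case rate is $\sqrt{d/n}+(d\varepsilon/n)^{1/3}$. The kernel $\exp(-|u|^{4/3})$ reaches it without knowledge of $\varepsilon$, and any fixed kernel that does so has the same exponent.

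The lower bounds concern the pseudo-posterior as a distribution. They do not restrict point estimators, which can converge at rate $n^{-1/2}$. Nor do they cover methods that learn new summaries from the simulator, post-process the draws, or simulate samples larger than $n$. The upper bound requires light tails of the simulated summaries, and we do not know the optimal kernel without that assumption.
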